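# Jointly Modulated Graph Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

General graph random features (g-GRFs) estimate a function of a weighted adjacency matrix without bias, weighting each meeting of two random walks by a product of two *modulation functions*. We replace this product by one function of both walk lengths, and strengthen the unbiasedness theorem to an exact formula for the mean square error. For a class of samplers that includes the standard one for normalised Laplacian kernels on unweighted graphs, the error depends on the graph only through its spectrum. The formula answers an open question of Reid, Choromanski, Berger and Weller: their symmetric pair of modulation functions either is optimal among all pairs or has infinite variance. Joint modulation goes further with the same walks. It gives finite variance for strictly more kernels, and on every graph it strictly improves on every finite-variance pair unless the kernel is the square of a rational function. For the diffusion kernel the gain is unbounded. Finally, we prove that no unbiased estimator based on two ensembles of these walks has bounded error for more kernels, and that an explicit joint modulation attains the exact minimax error as the minimum degree grows.

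## 1 Introduction and related work

Kernels on the nodes of a graph let linear learning methods exploit its connectivity (Smola and Kondor, 2003), but forming their Gram matrices typically takes time cubic in the number of nodes $N$. *Random features* (Rahimi and Recht, 2007) avoid forming a Gram matrix by writing its entries as expected dot products. Choromanski (2023) constructed such features on graphs using random walks. Reid et al. (2024a, Theorem 2.1) extended the construction to any power series $\mathbf K=\sum_k\alpha_k\mathbf W^k$ in a weighted adjacency matrix. If walkers scale their deposits by modulation functions $f$ and $g$ of the elapsed time, then
$$\mathbf K_{ij}=\mathbb E\big[\phi_f(i)^\top\phi_g(j)\big]\qquad\text{whenever } f*g=\boldsymbol\alpha. \tag{1}$$
These g-GRFs are now used in transformers (Reid et al., 2025a) and Gaussian processes (Zhang et al., 2025).

Several papers address their accuracy. One approach couples the lengths or directions of the walkers (Reid et al., 2023; 2024b; 2025b). Reid et al. (2025a) prove an entrywise concentration bound. Its constant involves $\max_{ij}|\mathbf W_{ij}|d_i$, with $d_i$ the degree of node $i$, and is infinite for regularised Laplacian kernels on large stars. The closest extension of Eq. 1 is GRFs++ (Choromanski et al., 2026), which allows general halting laws and multiplies, or 'stitches', more than two feature matrices. That work also expresses a Frobenius error through expected Gram matrices, as we will. In all these methods the weights factorise over the walks.

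However, Eq. 1 has infinitely many solutions, and it does not say which have small or even finite variance. Reid et al. (2024a, App. A.5) leave open which pair is best, and in particular whether $f=g$ is optimal. We are not aware of a later answer, or of a sharp lower bound for general unbiased estimators built from the same walks. Our main contribution is a theorem that extends Eq. 1 to weights that do not factorise and computes their error exactly. From it we obtain estimators that improve on every g-GRF, and we complement them with a matching lower bound.

In **Sec. 2** we introduce joint modulation and state the error formula. We then study optimal pairs and improve on them (**Sec. 2.1**), prove minimax optimality (**Sec. 2.2**), and carry the improvement over to GRFs++ (**Sec. 2.3**). **Sec. 3** evaluates the results for popular kernels. The theorems are proved in **App. A**.

## 2 Jointly modulated graph random features

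Let $\mathbf W\in\mathbb R^{N\times N}$ be the symmetric weighted adjacency matrix of a graph without isolated nodes, and let $\Lambda$ list its eigenvalues with multiplicity. Our target is $\mathbf K=h(\mathbf W)$, where $h(z)=\sum_{k\ge0}\alpha_kz^k$ has real coefficients and converges at $\mathbf W$.

Fix $p\in(0,1)$. A *sampler* is a nonnegative matrix $\mathbf Q$ with the same support as $\mathbf W$ and row sums at most $1-p$. Reid et al. (2024a) use the *uniform sampler*, which has $\mathbf Q_{uv}=(1-p)/d_u$ on edges. We run their walks, but record each timestep in its own layer.

> **Algorithm 1: Constructing the layers $\boldsymbol\Phi_0,\boldsymbol\Phi_1,\ldots\in\mathbb R^{N\times N}$**
>
> **Input:** $\mathbf W$, sampler $\mathbf Q$, number of walkers $m$.
>
> Set all layers to zero. For each node $i$, run the following $m$ times independently.
> 1. Set $u\leftarrow i$, $a\leftarrow0$, `load` $\leftarrow1$.
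> 2. Add `load`$/m$ to $\boldsymbol\Phi_a[i,u]$.
> 3. Draw $v$ with probability $\mathbf Q_{uv}$, or halt with the remaining probability.
> 4. Multiply `load` by $\mathbf W_{uv}/\mathbf Q_{uv}$, set $u\leftarrow v$ and $a\leftarrow a+1$, and return to line 2.

Let $(\boldsymbol\Psi_b)$ be an independent copy of the layers. A *joint modulation function* is a real array $F=(F_{ab})_{a,b\ge0}$. It defines the almost surely finite sum
$$\widehat{\mathbf K}_F:=\sum_{a,b\ge0}F_{ab}\,\boldsymbol\Phi_a\boldsymbol\Psi_b^\top,\qquad\text{with error}\qquad \operatorname{err}(F):=\frac1N\,\mathbb E\|\widehat{\mathbf K}_F-\mathbf K\|_{\rm Fro}^2. \tag{2}$$
Entry $(i,j)$ is still a dot product of node features. The first feature concatenates row $i$ of the matrices $\boldsymbol\Phi_a$, and the second concatenates row $j$ of the matrices $\sum_bF_{ab}\boldsymbol\Psi_b$. We call $F$ *admissible* if
$$\sum_{a+b=k}F_{ab}=\alpha_k\qquad\text{for all }k\ge0. \tag{3}$$
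The g-GRFs are the *pairs* $F=f\otimes g$, meaning $F_{ab}=f_ag_b$. For them, Eq. 3 is the convolution condition in Eq. 1.

**Balanced samplers:** We call $\mathbf Q$ *balanced with radius $r$* if
$$\sum_{u:\,\mathbf W_{uv}\ne0}\mathbf W_{uv}^2/\mathbf Q_{uv}=r^2\qquad\text{for every node }v. \tag{4}$$
Direct substitution verifies the following examples.

- For the normalised adjacency matrix of *any* unweighted graph, the uniform sampler is balanced with $r=(1-p)^{-1/2}$.
- For nonnegative weights $w_{uv}$ with row sums $w_u$ and $\mathbf W_{uv}=w_{uv}/\sqrt{w_uw_v}$, the sampler $\mathbf Q_{uv}=(1-p)w_{uv}/w_u$ is balanced with the same $r$.
- Every $\mathbf W$, even with signed weights, has a balanced sampler. Put $s_v=\sum_u|\mathbf W_{uv}|$, and take $r^2=\max_u\sum_v|\mathbf W_{uv}|s_v/(1-p)$ and $\mathbf Q_{uv}=|\mathbf W_{uv}|s_v/r^2$.

**Generating functions:** Write $F(z,w)=\sum F_{ab}z^aw^b$, so that Eq. 3 reads $F(z,z)=h(z)$. Define
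$$\|F\|^2:=\sum_{a,b}F_{ab}^2\,r^{2(a+b)},\qquad\kappa:=\frac{1+\sqrt{1-p}}{1-\sqrt{1-p}}.$$
For $\lambda\in(-r,r)$, the *harmonic measure* $\omega_\lambda$ has density $P_\lambda(z)=(r^2-\lambda^2)/|z-\lambda|^2$ with respect to the uniform distribution on the circle $|z|=r$. Let $Z_\lambda$ equal $\lambda$ with probability $1-1/m$ and be drawn from $\omega_\lambda$ otherwise. Let $Z'_\lambda$ be an independent copy. When $\|F\|<\infty$, we interpret $F(Z_\lambda,Z'_\lambda)$ as the $L^2$ limit of its truncations.

Our main result, proved in App. A.1, is the following.

**Theorem 2.1 (Unbiased approximation with exact error).** *Let $F$ be admissible.*

*(a) For any sampler, $\mathbb E\widehat{\mathbf K}_F=\mathbf K$ provided $\sum|F_{ab}|\,|\mathbf W|^{a+b}$ converges, where $|\mathbf W|$ is taken entrywise.*

*(b) For a balanced sampler, $\operatorname{err}(F)<\infty$ if and only if $\|F\|<\infty$. In that case $\mathbb E\widehat{\mathbf K}_F=\mathbf K$ and*
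$$\operatorname{err}(F)=\frac1N\sum_{\lambda\in\Lambda}\Big(\mathbb E\,|F(Z_\lambda,Z'_\lambda)|^2-h(\lambda)^2\Big). \tag{5}$$
*Moreover, whatever the size and degrees of the graph,*
$$\frac{\|F\|^2-\alpha_0^2}{\kappa^2m^2}\le\operatorname{err}(F)\le\frac{\kappa^2(\|F\|^2-\alpha_0^2)}{m}. \tag{6}$$

The proof rests on the observation that, under Eq. 4, the layers have the same second moments as the powers of $Z_\lambda$. This is a probabilistic counterpart of the unitary dilation of a contraction (Sz.-Nagy, 1953).

**Computational cost:** The walks take $\mathcal O(Nm/p)$ steps in expectation, as for g-GRFs, and each step creates at most one nonzero entry. To compute $\widehat{\mathbf K}_F\boldsymbol x$, form $\boldsymbol y_b=\boldsymbol\Psi_b^\top\boldsymbol x$, then $\boldsymbol y'_a=\sum_bF_{ab}\boldsymbol y_b$, then $\sum_a\boldsymbol\Phi_a\boldsymbol y'_a$. Only the middle stage is new. It costs $\mathcal O(NL^2)$, where the number $L$ of nonzero layers is $\mathcal O(\log(Nm)/p)$ with high probability.

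### 2.1 Optimal pairs, and how to improve on them

In this subsection the sampler is balanced and $\alpha_0=1$. The *symmetric pair* is $f=g=\sqrt h$, the formal square root. Let $H^1$ and $H^2$ be the Hardy spaces of the disc $|z|<r$, normalised so that $\|h\|_{H^1}$ is the mean of $|h|$ over the circle. The following is proved in App. A.2.

**Theorem 2.2 (The symmetric pair is optimal or has infinite variance).**

*(a) An admissible pair with finite error exists if and only if $h\in H^1$. In that case every admissible pair satisfies*
$$\operatorname{err}(f\otimes g)\ge\frac1N\sum_{\lambda\in\Lambda}\Big(\big(\mathbb E|h(Z_\lambda)|\big)^2-h(\lambda)^2\Big). \tag{7}$$

*(b) The symmetric pair has finite error if and only if $h\in H^1$ and all zeros of $h$ in $|z|<r$ have even order. It then attains Eq. 7, for every $m$.*

*(c) For any $h\in H^1$, let $B$ be the Blaschke product of its zeros, with $B(0)>0$. The pair $(B\sqrt{h/B},\sqrt{h/B})$ has finite error, and it attains Eq. 7 when $m=1$.*

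Both alternatives occur for standard kernels (Secs 3.1–3.2). Without balance, the symmetric pair can have finite variance and still be suboptimal (Sec. 3.3).

We now drop the requirement that $F$ factorises. The *Bergman space* $A^2$ consists of the series with
$$\|h\|_{A^2}^2:=\sum_{k\ge0}\frac{\alpha_k^2r^{2k}}{k+1}<\infty.$$
Carleman's inequality $\|h\|_{A^2}\le\|h\|_{H^1}$ gives $H^1\subset A^2$ (Carleman, 1921). The inclusion is strict: $1+\sum_j(z/r)^{2^j}$ lies in $A^2$, whereas $\alpha_kr^k\to0$ for every member of $H^1$. The next result is proved in App. A.3.

**Theorem 2.3 (Joint modulation improves on every pair).**

*(a) An admissible $F$ with finite error exists if and only if $h\in A^2$. One such choice is $F^\circ_{ab}=\alpha_{a+b}/(a+b+1)$, for which $\|F^\circ\|=\|h\|_{A^2}$.*

*(b) Let $h\in A^2$. For every graph and every $m$, a unique admissible $F$ minimises the error. Unless $h$ is the square of a rational function, its error is strictly smaller than that of every admissible pair.*

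Part (a) uses the classical description of $A^2$ as the diagonal restriction of the Hardy space of the bidisc (Rudin, 1969). Part (b) adapts Kronecker's argument for Hankel matrices of finite rank. It covers the diffusion and inverse cosine kernels, and the regularised Laplacian and random walk kernels of odd order. The minimiser depends on the spectrum, so we next look for a choice that needs no knowledge of the graph.

### 2.2 Optimality among all unbiased estimators

Let $\mathbb G_d$ be the class of finite simple unweighted graphs with minimum degree at least $d\ge1$, and let $\mathbf W$ be the normalised adjacency matrix. We compare against a broad class of methods.

Each walker performs a simple random walk whose length is independent of its steps. The length is at least $a$ with probability $q_a>0$, where $\sum_aq_a<\infty$. The $m$ walkers of an ensemble may be coupled in any way that ignores node labels. A *two-ensemble estimator* is any rule, possibly nonlinear or randomised, that computes $\widehat{\mathbf K}_{ij}$ from $N$, an ensemble out of $i$, an independent ensemble out of $j$, and the degrees of the nodes they visit. For a fixed walk mechanism, define
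$$R_d(h):=\inf\ \sup_{\mathcal G\in\mathbb G_d}\frac1N\,\mathbb E\|\widehat{\mathbf K}-h(\mathbf W)\|^2_{\rm Fro},$$
where the infimum is over two-ensemble estimators that are unbiased throughout $\mathbb G_d$.

Put $\nu_0=1$, $\nu_a=mq_a$ for $a\ge1$, and $\eta=\nu*\nu$. Define
$$V(h):=\sum_{k\ge1}\frac{\alpha_k^2}{\eta_k},\qquad F^\star_{ab}:=\alpha_{a+b}\frac{\nu_a\nu_b}{\eta_{a+b}}. \tag{8}$$
Thus $F^\star$ shares $\alpha_k$ among the ways of sampling a path of length $k$, in proportion to how often each is tried. This is the balance heuristic of Veach and Guibas (1995) from bidirectional path tracing. We show in App. A.4 that it is optimal here.

**Theorem 2.4 (Minimax optimality).** *Let $h:[-1,1]\to\mathbb R$ be any continuous function.*

*(a) If $R_d(h)<\infty$, then $h(x)=\sum\alpha_kx^k$ with $\sum|\alpha_k|<\infty$, and $R_d(h)\ge V(h)$.*

*(b) Take independent walkers with $q_a=(1-p)^a$, and let $r=(1-p)^{-1/2}$. For each $d$, $R_d(h)$ is finite if and only if $h$ extends to a member of $A^2$. In that case $V(h)\le R_d(h)\le\kappa^2mV(h)$, and*
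$$\lim_{d\to\infty}R_d(h)=\lim_{d\to\infty}\sup_{\mathbb G_d}\operatorname{err}(F^\star)=V(h)=\sum_{k\ge1}\frac{\alpha_k^2\,(1-p)^{-k}}{2m+(k-1)m^2}. \tag{9}$$

Since part (a) allows couplings, antithetic or repelling walkers with the same marginals cannot bring the worst-case error below Eq. 9.

### 2.3 Joint modulation with walk-stitching

GRFs++ also use walks out of intermediate nodes, so they are not two-ensemble estimators. Joint modulation nevertheless improves them.

Consider the normalised adjacency matrix of a simple $d$-regular graph. Use independent walkers with a halting law $(q_a)$ as above, so that the load at step $a$ is $1/q_a$. Take $n\ge2$ independent sets of layers. For $\boldsymbol a=(a_1,\dots,a_n)$, let
$$\mathbf M_{\boldsymbol a}=\boldsymbol\Phi^{(1)}_{a_1}\big(\boldsymbol\Phi^{(2)}_{a_2}\big)^\top\boldsymbol\Phi^{(3)}_{a_3}\cdots,\qquad|\boldsymbol a|=\sum_sa_s,\qquad q_{\boldsymbol a}=\prod_sq_{a_s},\qquad\nu_{\boldsymbol a}=\prod_s\nu_{a_s}.$$
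GRFs++ are the estimators $\sum F_{\boldsymbol a}\mathbf M_{\boldsymbol a}$ with $n$ even and $F_{\boldsymbol a}=\prod_sf_{a_s}$. The following is proved in App. A.5.

**Theorem 2.5 (Improving stitched estimators).** *Suppose $\sum_{|\boldsymbol a|=k}F_{\boldsymbol a}=\alpha_k$ for all $k$, and $\sum|F_{\boldsymbol a}|q_{\boldsymbol a}^{-1/2}<\infty$. Then $\sum F_{\boldsymbol a}\mathbf M_{\boldsymbol a}$ is unbiased for $\mathbf K$. As $d\to\infty$, its error tends to $\sum_{\boldsymbol a\ne\boldsymbol0}F_{\boldsymbol a}^2/\nu_{\boldsymbol a}$, uniformly over $d$-regular graphs.*

*Suppose also that $F_{\boldsymbol a}=\prod_sf_{a_s}$ with $f_0=1$, and that $f$ is not of the form $f_a=\nu_a\beta^a$. Then changing finitely many coefficients of $F$ gives an unbiased estimator with strictly smaller error on every regular graph of sufficiently large degree.*

## 3 Worked examples

In Secs 3.1–3.2, $\mathbf W$ is the normalised adjacency matrix of an unweighted graph and the sampler is uniform, so $r=(1-p)^{-1/2}>1$.

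### 3.1 Unbounded gains for the diffusion kernel

Let $h(z)=e^{tz}$ with $t>0$, and put $\tau=tr$. By Theorem 2.2 the best g-GRF is the symmetric pair, which we denote $F^{\rm sym}$. In terms of modified Bessel functions, $\|h\|_{H^1}=I_0(\tau)$ and $\|h\|_{A^2}^2=I_1(2\tau)/\tau$.

On *every* graph, for fixed $m$ and $p$, we show in App. A.6 that
$$\operatorname{err}(F^{\rm sym})\big/\operatorname{err}(F^\circ)\sim\sqrt{\tau/\pi}\qquad(t\to\infty). \tag{10}$$

The gain is larger at high degree with many walkers. As the minimum degree grows, Eq. 18 below gives $\operatorname{err}(F^{\rm sym})\to(1+(I_0(\tau)-1)/m)^2-1$ and $\operatorname{err}(F^\star)\to V(h)$. As $m\to\infty$, these two limits behave as
$$\frac{2(I_0(\tau)-1)}{m}\qquad\text{and}\qquad\frac{\tau^2}{2m}.$$
The leading constant therefore falls from exponential to quadratic in $\tau$. At $\tau=10$ the ratio exceeds $100$.

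### 3.2 Kernels with zeros or poles

The inverse cosine kernel has $h(z)\propto\cos(\pi(1-z)/4)$, with a simple zero at $z=-1$. Unless $\mathbf W$ is rescaled, its symmetric g-GRF therefore has infinite variance for every graph, $m$ and $p$. The same holds for the random walk kernel $(\mathbf I+\mathbf W)^s$ with $s$ odd. Both functions are entire, so $F^\circ$ and $F^\star$ have finite error.

The $2$-regularised Laplacian kernel $h(z)=(1-\beta z)^{-2}$, with $0<\beta<1$, lies in $A^2$ exactly when $p<1-\beta^2$. By Theorem 2.4, no unbiased two-ensemble estimator has bounded error once the halting probability reaches this threshold.

### 3.3 An unbalanced counterexample

Take the three-node path with $\mathbf W_{12}=1$ and $\mathbf W_{23}=2$, the uniform sampler, $m=1$ and $h(z)=(1+\beta z)^2$. The matrix $(1-p)\mathbf W_{uv}^2/\mathbf Q_{uv}$ has column sums $(2,5,8)$ and row sums $(1,10,4)$. Hence
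$$(1-p)^2\,\mathbb E\|\boldsymbol\Phi_1\boldsymbol\Psi_1^\top\|_{\rm Fro}^2=4+25+64=93,\qquad(1-p)^2\,\mathbb E\|\boldsymbol\Phi_2\|_{\rm Fro}^2=2+50+32=84.$$
These two random matrices both have mean $\mathbf W^2$. They are the coefficients of $\beta^2$ in the estimators for the symmetric pair and for the pair $(h,1)$, respectively. So for large $\beta$, the pair $(h,1)$ has strictly smaller error.

## 4 Conclusion

We have extended the unbiasedness theorem for g-GRFs to joint modulation functions and found their exact mean square error under balanced sampling. This decides when the symmetric pair is optimal and yields strictly better estimators from the same walks. With geometric halting, the kernels that two ensembles can estimate without bias and with bounded error are exactly those in the Bergman space. Our minimax constant is exact in the limit of large degree. At fixed degree we determine it only within the factor $\kappa^2m$.

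## 5 Ethics and reproducibility

**Ethics:** This paper is theoretical and uses no data.

**Reproducibility:** We report no experiments. The numbers in Sec. 3 follow from the stated formulas.

## A Appendices

### A.1 Proof of Theorem 2.1 (Unbiased approximation with exact error)

For one walker out of $i$, let $\xi^{(i)}_a$ be the row vector holding its load at its position after $a$ steps, or zero if it has halted. The load update gives
$$\mathbb E[\xi^{(i)}_b\mid\text{first }a\text{ steps}]=\xi^{(i)}_a\mathbf W^{b-a}\qquad(b\ge a).$$
Thus $\mathbb E\boldsymbol\Phi_a=\mathbf W^a$, and likewise $\mathbb E|\boldsymbol\Phi_a|\le|\mathbf W|^a$ entrywise. Part (a) follows from independence, Fubini's theorem and Eq. 3. From now on, assume Eq. 4.

**Step 1: the spectrum.** By Cauchy–Schwarz over the edges,
$$|\boldsymbol x^\top\mathbf W\boldsymbol x|^2\le\Big(\sum_{u,v}\mathbf Q_{uv}x_u^2\Big)\Big(\sum_{u,v}\frac{\mathbf W_{uv}^2}{\mathbf Q_{uv}}x_v^2\Big)\le(1-p)r^2\|\boldsymbol x\|^4.$$
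So every eigenvalue satisfies $|\lambda|\le r\sqrt{1-p}$. For any $\lambda$ in this range, $\kappa^{-1}\le P_\lambda\le\kappa$ on the circle.

**Step 2: second moments of the layers.** For a finite walk $\pi$, let $Q(\pi)$ be the product of its transition probabilities and $\ell(\pi)$ its load. Put $\mathbf S_{uv}=\mathbf W_{uv}^2/\mathbf Q_{uv}$ on edges and zero elsewhere. Eq. 4 says $\mathbf 1^\top\mathbf S=r^2\mathbf 1^\top$. Summing over walks from all starting nodes,
$$\sum_{\pi\text{ of length }a\text{ ending at }v}Q(\pi)\ell(\pi)^2=(\mathbf 1^\top\mathbf S^a)_v=r^{2a}. \tag{11}$$
Hence $\sum_i\mathbb E[\xi_a^{(i)\top}\xi_a^{(i)}]=r^{2a}\mathbf I$. Conditioning then gives $\sum_i\mathbb E[\xi_a^{(i)\top}\xi_b^{(i)}]=r^{2a}\mathbf W^{b-a}$ for $b\ge a$. For two distinct walkers out of each node, the corresponding sum is $\mathbf W^{a+b}$. Therefore
$$\mathbb E[\boldsymbol\Phi_a^\top\boldsymbol\Phi_b]=c_{ab}(\mathbf W),\qquad c_{ab}(\lambda):=\Big(1-\frac1m\Big)\lambda^{a+b}+\frac1m\,r^{2\min(a,b)}\lambda^{|a-b|}. \tag{12}$$
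Poisson's formula gives $\int z^k\,d\omega_\lambda=\int\bar z^k\,d\omega_\lambda=\lambda^k$, and $z\bar z=r^2$ on the circle. It follows that $c_{ab}(\lambda)=\mathbb E[\bar Z_\lambda^aZ_\lambda^b]$.

**Step 3: polynomials.** For any finitely supported array $G$, independence and cyclicity of the trace give
$$\mathbb E\|\widehat{\mathbf K}_G\|_{\rm Fro}^2=\sum_{a,b,a',b'}G_{ab}G_{a'b'}\operatorname{tr}\big(c_{aa'}(\mathbf W)c_{bb'}(\mathbf W)\big)=\sum_{\lambda\in\Lambda}\mathbb E|G(Z_\lambda,Z'_\lambda)|^2. \tag{13}$$
Let $\zeta,\zeta'$ be independent with law $\omega_\lambda$. Replacing an argument of $G(\zeta,\zeta')$ by $\lambda$ is the same as integrating it out. So Jensen's inequality and Step 1 give
$$\mathbb E|G(Z_\lambda,Z'_\lambda)|^2\le\mathbb E|G(\zeta,\zeta')|^2\le\kappa^2\|G\|^2. \tag{14}$$

**Step 4: finite norm.** Suppose $\|F\|<\infty$, and let $F^{(n)}$ keep the coefficients with $a,b\le n$. By Eqs 13–14, both $\widehat{\mathbf K}_{F^{(n)}}$ and $F^{(n)}(Z_\lambda,Z'_\lambda)$ are Cauchy in $L^2$. The first sequence converges almost surely to $\widehat{\mathbf K}_F$, so Eqs 13–14 extend to $F$.

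Since $|\lambda|<r$, the series $F(\lambda,\lambda)$ converges absolutely, and its sum is $h(\lambda)$. Thus $\mathbb E\widehat{\mathbf K}_F=\lim_nF^{(n)}(\mathbf W,\mathbf W)=\mathbf K$. Subtracting $\|\mathbf K\|_{\rm Fro}^2$ from Eq. 13 proves Eq. 5.

**Step 5: the bounds.** Let $G=F-h(\lambda)$, and set
$$A=\mathbb E|G(\zeta,\lambda)|^2+\mathbb E|G(\lambda,\zeta')|^2,\qquad C=\mathbb E|G(\zeta,\zeta')|^2.$$
The variables in $A$ are the projections of $G(\zeta,\zeta')$ onto the mean-zero functions of $\zeta$ and of $\zeta'$. These subspaces are orthogonal, so $A\le C$. The summand in Eq. 5 equals $\frac1m(1-\frac1m)A+\frac1{m^2}C$, which therefore lies between $C/m^2$ and $C/m$.

Finally, $C=\min_{c}\mathbb E|F(\zeta,\zeta')-c|^2$. By Step 1 this is within a factor $\kappa^2$ of the same minimum under the uniform measure, which is $\|F\|^2-\alpha_0^2$. This proves Eq. 6.

**Step 6: finite error forces finite norm.** For walks $\pi,\pi'$ of lengths $a,b$, define
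$$t(\pi,\pi')=m^{\mathbb I(a=0)+\mathbb I(b=0)}F_{ab}\,\ell(\pi)\ell(\pi')\,\mathbb I(\pi,\pi'\text{ end at the same node}).$$
Let $T(\pi,\pi')$ be the sum of $t$ over all pairs of prefixes of $\pi$ and $\pi'$.

Suppose $\pi$ starts at $i$ and $\pi'$ at $j$. Consider the event that the first walkers of the two ensembles follow exactly $\pi$ and $\pi'$, while their other walkers halt at once. It has probability at least $p^{2m}Q(\pi)Q(\pi')$, and on it $m^2[\widehat{\mathbf K}_F]_{ij}=T(\pi,\pi')$. For fixed $i,j$ these events are disjoint. So finite error implies that $T$ is square summable with weights $Q(\pi)Q(\pi')$.

Write $\pi^-$ for $\pi$ without its last step. The one-step extensions of a walk have total weight at most its own, so replacing $\pi$ by $\pi^-$ preserves square summability. Hence
$$t(\pi,\pi')=T(\pi,\pi')-T(\pi^-,\pi')-T(\pi,\pi'^-)+T(\pi^-,\pi'^-)$$
is square summable, where a term is zero if it shortens a walk of length zero. By Eq. 11, $\sum Q(\pi)Q(\pi')t(\pi,\pi')^2\ge N\|F\|^2$, so $\|F\|<\infty$. ∎

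### A.2 Proof of Theorem 2.2 (The symmetric pair is optimal or has infinite variance)

We use the F. Riesz factorisation theorem (Duren, 1970, Ch. 2). It states that if $0\ne h\in H^1$, then the Blaschke product $B$ of its zeros converges, $|B|\le1$ in the disc, $|B|=1$ almost everywhere on the circle, and $h/B$ is a zero-free member of $H^1$.

We have $\|f\otimes g\|=\|f\|_{H^2}\|g\|_{H^2}$, and neither factor vanishes because $f_0g_0=1$. By Theorem 2.1, a pair has finite error exactly when $f,g\in H^2$. In that case $h=fg\in H^1$, and Cauchy–Schwarz gives
$$\mathbb E|f(Z_\lambda)g(Z'_\lambda)|^2=\mathbb E|f(Z_\lambda)|^2\;\mathbb E|g(Z_\lambda)|^2\ge\big(\mathbb E|h(Z_\lambda)|\big)^2.$$
With Eq. 5 this proves Eq. 7. Equality holds if $|f(Z_\lambda)|=|g(Z_\lambda)|$ almost surely for each $\lambda$.

Conversely, let $h\in H^1$. Its zeros are symmetric under conjugation, so $B$ has real coefficients. So does $g=\sqrt{h/B}$, chosen positive at $0$. Both $g$ and $f=Bg$ lie in $H^2$, and $|f|=|g|$ almost everywhere on the circle. When $m=1$, $Z_\lambda$ has law $\omega_\lambda$, so equality holds. This proves (a) and (c).

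If $f^2=h$ with $f\in H^2$, then $h\in H^1$ and its zeros have even order. Conversely, such an $h$ has a holomorphic square root on the disc. This root lies in $H^2$ and agrees up to sign with the formal root. Since $f=g$, equality holds for every $m$, which proves (b). ∎

### A.3 Proof of Theorem 2.3 (Joint modulation improves on every pair)

Eq. 3 and Cauchy–Schwarz give $\sum_{a+b=k}F_{ab}^2\ge\alpha_k^2/(k+1)$, with equality for $F^\circ$. Part (a) now follows from Theorem 2.1.

For (b), let $\langle\cdot,\cdot\rangle$ be the bilinear form associated with Eq. 13, so that $N\operatorname{err}(F)=\langle F,F\rangle-\|\mathbf K\|_{\rm Fro}^2$. The admissible arrays of finite norm form a translate of the closed subspace
$$\mathcal N=\{G:\|G\|<\infty,\ G(z,z)\equiv0\}.$$
Eq. 6, applied with $h=0$, shows that $\langle G,G\rangle$ is equivalent to $\|G\|^2$ on $\mathcal N$. Hence there is a unique minimiser $F$, and it satisfies $\langle F,G\rangle=0$ for all $G\in\mathcal N$. Transposition preserves admissibility and Eq. 5, so $F$ is symmetric.

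Suppose the minimiser is a pair. Rescale so that $f_0=g_0=1$. Symmetry then gives $f_a=F_{a0}=F_{0a}=g_a$, so $h=f^2$. It remains to show that $f$ is rational.

Set $\gamma_\lambda(a)=\sum_bc_{ab}(\lambda)f_b$, which converges absolutely because $|\lambda|<r$. Define
$$\mathbf H_{ab}:=\langle F,z^aw^b\rangle=\sum_{\lambda\in\Lambda}\gamma_\lambda(a)\gamma_\lambda(b).$$
Then $\mathbf H=\boldsymbol\Gamma\boldsymbol\Gamma^\top$, where $\boldsymbol\Gamma$ has the $N$ columns $\gamma_\lambda$. The rows of $\boldsymbol\Gamma$ span $(\ker\boldsymbol\Gamma)^\perp$, so the columns of $\mathbf H$ span exactly the finite-dimensional space $\mathcal V=\operatorname{span}\{\gamma_\lambda\}$.

Since $z^{a+1}w^b-z^aw^{b+1}\in\mathcal N$, we have $\mathbf H_{a+1,b}=\mathbf H_{a,b+1}$. Thus $\mathcal V$ is invariant under the shift $(x_a)\mapsto(x_{a+1})$.

For $a\ge1$, checking the cases $b<a$, $b=a$ and $b>a$ in Eq. 12 gives
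$$-\lambda c_{a+1,b}(\lambda)+(r^2+\lambda^2)c_{ab}(\lambda)-\lambda r^2c_{a-1,b}(\lambda)=\frac{r^2-\lambda^2}{m}\,r^{2a}\,\mathbb I(a=b).$$
Multiply by $f_b$ and sum over $b$. Since $r^2\ne\lambda^2$, the sequence $(r^{2a+2}f_{a+1})_{a\ge0}$ is a linear combination of shifts of $\gamma_\lambda$, so it belongs to $\mathcal V$. By the Cayley–Hamilton theorem it satisfies a linear recurrence with constant coefficients. Therefore $f$ is rational. ∎

### A.4 Proof of Theorem 2.4 (Minimax optimality)

Suppose an estimator is unbiased on $\mathbb G_d$ with error at most $R$. We first show that it must essentially vanish when the two ensembles do not meet. This yields an inclusion-probability bound of the kind familiar from survey sampling (Godambe and Joshi, 1965).

**Step 1: meeting probabilities.** Take the hypercube of dimension $D\ge d$, whose nodes are the subsets of $\{1,\dots,D\}$. Let $\mathbf W$ be its normalised adjacency matrix and $\mathbf K=h(\mathbf W)$. Draw independent ensembles out of nodes $x$ and $y$. Take a union bound over pairs of walkers and timesteps, counting time zero once per ensemble. This shows that the ensembles share a node with probability at most
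$$\mu_{xy}:=\sum_{a,b}\nu_a\nu_b(\mathbf W^{a+b})_{xy}=\sum_l\eta_l(\mathbf W^l)_{xy}>0.$$

**Step 2: disjoint copies.** Form $M$ disjoint copies of the hypercube and label their nodes uniformly at random. Let $T_{xy}$ be the estimate when both ensembles are placed in the first copy. Let $T'_{xy}$ be the estimate when the second ensemble is instead placed in the second copy. Averaging over labellings gives $\mathbb ET_{xy}=\mathbf K_{xy}$. The kernel vanishes between copies, so the error bound gives
$$\sum_{x,y}\Big(\mathbb E(T_{xy}-\mathbf K_{xy})^2+(M-1)\,\mathbb E(T'_{xy})^2\Big)\le2^DR. \tag{15}$$

Condition on two ensembles that share no node. In both placements, the visited nodes receive uniformly random distinct labels and all have degree $D$. The input of the estimator therefore has the same law in both. Hence
$$\mathbb E[T_{xy}^2\,\mathbb I(\text{no shared node})]\le\mathbb E(T'_{xy})^2\le\varepsilon^2:=2^DR/(M-1).$$
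Applying Cauchy–Schwarz on this event and on its complement gives $|\mathbf K_{xy}|\le\varepsilon+(\mu_{xy}\mathbb ET_{xy}^2)^{1/2}$. Insert the resulting lower bound on $\mathbb ET_{xy}^2$ into Eq. 15 and let $M\to\infty$. We obtain $\sum_{x,y}\mathbf K_{xy}^2/\mu_{xy}\le2^DR+\|\mathbf K\|_{\rm Fro}^2$.

Both $\mathbf K_{xy}$ and $\mu_{xy}$ depend only on Hamming distance. With $s_k=\sum_{|y|=k}\mathbf K_{\emptyset y}$ and $t_k=\sum_{|y|=k}\mu_{\emptyset y}$, the last inequality becomes
$$\sum_{k=0}^D\frac{s_k^2}{t_k}\le R+2^{-D}\|\mathbf K\|_{\rm Fro}^2. \tag{16}$$

**Step 3: growing dimension.** The eigenvalues of $\mathbf W$ are $1-2j/D$, with multiplicities $\binom Dj$. By continuity of $h$, the right side of Eq. 16 tends to $R+h(0)^2$ as $D\to\infty$. In particular, it is bounded by some constant $C$.

A walk of $l$ steps ends at distance at most $l$ from its start, and at distance exactly $l$ with probability tending to one. Since $\sum\eta_l<\infty$, it follows that $t_k\to\eta_k$ and $\sum_{k\ge k_0}t_k\le\sum_{l\ge k_0}\eta_l$. Cauchy–Schwarz then gives
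$$\sum_{k\ge k_0}|s_k|\le\Big(C\sum_{l\ge k_0}\eta_l\Big)^{1/2}\qquad\text{for all }D\text{ and }k_0.$$
So along a subsequence of dimensions, $(s_k)$ converges in $\ell^1$ to some sequence $(\alpha_k)$.

For a subset $A$, the function $y\mapsto(-1)^{|A\cap y|}$ is an eigenvector of $\mathbf W$ with eigenvalue $1-2|A|/D$. Applying $\mathbf K$ and evaluating at $\emptyset$ gives
$$h(1-2|A|/D)=\sum_ks_k\,\mathbb E(-1)^{|A\cap Y_k|}, \tag{17}$$
where $Y_k$ is a uniformly random $k$-subset. Given $u\in[-1,1]$, choose $|A|=\lfloor D(1-u)/2\rfloor$. The expectation in Eq. 17 is bounded by one and tends to $u^k$. Thus $h(u)=\sum\alpha_ku^k$.

Fatou's lemma in Eq. 16 now gives $\sum_{k\ge0}\alpha_k^2/\eta_k\le R+\alpha_0^2$. As $\eta_0=1$, this proves (a).

**Step 4: geometric halting.** Now $\eta_k=(2m+(k-1)m^2)r^{-2k}$ for $k\ge1$, so
$$mV(h)\le\|h\|_{A^2}^2-\alpha_0^2\le m^2V(h).$$
By (a), finiteness of $R_d(h)$ forces $h\in A^2$. Conversely, $\widehat{\mathbf K}_F$ is a two-ensemble estimator, because the loads depend only on degrees. For $h\in A^2$, Eq. 6 applied to $F^\circ$ gives $R_d(h)\le\kappa^2mV(h)$.

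For any admissible $F$ of finite norm, consider the summand in Eq. 5 as a function of $\lambda\in[-1,1]$. By Eq. 14 it is a uniform limit of polynomials, so it is continuous. On $\mathbb G_d$ we have
$$\frac1N\sum_{\lambda\in\Lambda}\lambda^2=\frac1N\sum_u\sum_{v\sim u}\frac1{d_ud_v}\le\frac1d,$$
so the spectrum concentrates at zero. Since $c_{ab}(0)=\mathbb I(a=b)/\nu_a$,
$$\operatorname{err}(F)\to\sum_{(a,b)\ne(0,0)}\frac{F_{ab}^2}{\nu_a\nu_b}\qquad\text{uniformly on }\mathbb G_d\text{ as }d\to\infty. \tag{18}$$
For $F^\star$ the right side is $V(h)$. Its norm is finite, because $r^{2a}\le m/\nu_a$ gives $\|F^\star\|^2\le m^2(\alpha_0^2+V(h))$. Together with (a), this proves Eq. 9. ∎

### A.5 Proof of Theorem 2.5 (Improving stitched estimators)

Let $(X_a)$ be a simple random walk without halting. For $a\le b$, separating equal and distinct walkers as in Eq. 12 gives
$$\mathbb E[\boldsymbol\Phi_a^\top\boldsymbol\Phi_b]=\Big(1-\frac1m\Big)\mathbf W^{a+b}+\frac{\mathbf W^{b-a}}{mq_a},$$
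$$\mathbb E[\boldsymbol\Phi_a\boldsymbol\Phi_b^\top]=\mathbf W^{a+b}+\frac1m\operatorname{diag}_i\Big(\frac{\Pr_i(X_a=X_b)}{q_a}-(\mathbf W^{a+b})_{ii}\Big).$$
For $k\ge1$, $\mathbf W^k$ is stochastic with entries at most $1/d$. Hence both matrices equal $\mathbb I(a=b)\mathbf I/\nu_a$ up to a remainder of Frobenius norm $\mathcal O_{a,b}(\sqrt{N/d})$. When $a=b$, both have operator norm at most $2/q_a$.

Write $\mathbf M_{\boldsymbol a}=\mathbf U_{\boldsymbol a}\mathbf Y_{a_n}$, where $\mathbf Y_{a_n}$ is the last factor. Induction on the number of factors gives $\|\mathbb E[\mathbf M_{\boldsymbol a}^\top\mathbf M_{\boldsymbol a}]\|_{\rm op}\le2^n/q_{\boldsymbol a}$, and similarly for $\mathbf U_{\boldsymbol a}$. So $\sum F_{\boldsymbol a}\mathbf M_{\boldsymbol a}$ converges absolutely in $L^2$, and its mean is $\mathbf K$.

By Cauchy–Schwarz, $\|\mathbb E[\mathbf U_{\boldsymbol b}^\top\mathbf U_{\boldsymbol a}]\|_{\rm op}$ is bounded independently of the graph. Therefore
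$$\mathbb E\operatorname{tr}(\mathbf M_{\boldsymbol a}\mathbf M_{\boldsymbol b}^\top)=\operatorname{tr}\big(\mathbb E[\mathbf Y_{a_n}\mathbf Y_{b_n}^\top]\,\mathbb E[\mathbf U_{\boldsymbol b}^\top\mathbf U_{\boldsymbol a}]\big)=\frac{\mathbb I(a_n=b_n)}{\nu_{a_n}}\,\mathbb E\operatorname{tr}(\mathbf U_{\boldsymbol a}\mathbf U_{\boldsymbol b}^\top)+\mathcal O_{\boldsymbol a,\boldsymbol b}\Big(\frac N{\sqrt d}\Big).$$
Iterating gives $N^{-1}\mathbb E\operatorname{tr}(\mathbf M_{\boldsymbol a}\mathbf M_{\boldsymbol b}^\top)\to\mathbb I(\boldsymbol a=\boldsymbol b)/\nu_{\boldsymbol a}$, uniformly over $d$-regular graphs. These terms are bounded by $2^n(q_{\boldsymbol a}q_{\boldsymbol b})^{-1/2}$, so dominated convergence applies to their sum against $F_{\boldsymbol a}F_{\boldsymbol b}$. Also $N^{-1}\|\mathbf K\|_{\rm Fro}^2\to\alpha_0^2$, since the spectrum concentrates at zero. The stated limit follows.

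By Cauchy–Schwarz, the contribution of level $|\boldsymbol a|=k$ to this limit is uniquely minimised, subject to the constraint, by
$$F_{\boldsymbol a}=\alpha_k\nu_{\boldsymbol a}\Big/\sum_{|\boldsymbol b|=k}\nu_{\boldsymbol b}.$$
Suppose $\prod_sf_{a_s}$ has this form on every level, and put $u_a=f_a/\nu_a$. Comparing the indices $(a,1,0,\dots)$ and $(a+1,0,0,\dots)$ gives $u_{a+1}=u_au_1$, so $f_a=\nu_au_1^a$. This case is excluded. Hence some level is not optimal, and replacing it by the minimiser strictly lowers the limit. Only finitely many coefficients change, so the summability hypothesis is preserved. ∎

### A.6 Proof of Eq. 10 (Gain for the diffusion kernel)

As $\tau\to\infty$, the normalised weight $|e^{tz}|$ on the circle concentrates at $z=r$. Therefore $\mathbb E|h(Z_\lambda)|\sim P_\lambda(r)I_0(\tau)/m$. Next,
$$F^\circ(z,w)=\frac{e^{tz}-e^{tw}}{t(z-w)}=\int_0^1e^{t(sz+(1-s)w)}\,ds,\qquad\|F^\circ\|^2=\frac{I_1(2\tau)}{\tau}\sim\frac{e^{2\tau}}{\sqrt{4\pi}\,\tau^{3/2}}.$$

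Fix $0<\delta<r-1$. Suppose $|z|,|w|\le r$ and that at least one of them is further than $\delta$ from $r$. If $|z-w|\ge\delta/2$, the quotient shows that $|F^\circ|^2=\mathcal O(e^{2\tau}/\tau^2)$. Otherwise both are at least $\delta/2$ from $r$, and the integral shows that $|F^\circ|^2$ is exponentially smaller than $e^{2\tau}$. This region includes the atoms at $\lambda$, and it contributes $o(\|F^\circ\|^2)$.

Since $\delta$ can be arbitrarily small, $\mathbb E|F^\circ(Z_\lambda,Z'_\lambda)|^2\sim P_\lambda(r)^2\|F^\circ\|^2/m^2$. The terms $h(\lambda)^2$ in Eq. 5 are negligible, so the ratio of errors is asymptotic to $I_0(\tau)^2/\|F^\circ\|^2$. Using $I_0(\tau)\sim e^\tau/\sqrt{2\pi\tau}$, this is asymptotic to $\sqrt{\tau/\pi}$. ∎
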